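# Test-time Verification under Arbitrary Convex Coverage: One Batch Is Nearly Instance-Optimal

Claude

*Autonomous unpublished manuscript*

**Abstract:** A test-time sampler draws responses from a generator, scores them with a verifier, and returns one. A coverage constraint keeps its output law close to the generator's. We determine, up to a logarithmic factor, how many proposals this takes when the generator is unknown, for every convex coverage constraint and every bounded verifier. Solving the constrained problem on a single batch always satisfies the constraint exactly. We prove that this sampler is also nearly optimal on every instance. If any valid sequential sampler earns reward $v$ with $N$ expected proposals on all $\varepsilon$-contaminations of a generator, then a batch of size $O(\varepsilon^{-2}N\log N)$ earns $v-\varepsilon$. The logarithm is necessary. For difference-based coverage, the required batch size is governed by a shattering dimension, and it can be far smaller than the sample size needed to estimate the constrained quantities.

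## 1 Motivations & Contributions

Mukherjee, Bullo, Basu and Gündüz (2025) view test-time verification as transporting a generator to the best policy in a $\chi^2$-ball around it. For binary verifiers, they compute the sub-optimality and cost of several samplers exactly. Their optimal samplers are given the generator's acceptance probability, and hence the likelihood ratio of the target.

They leave three problems open: difference-based coverage, general reward models, and sampling when the likelihood ratio is unknown. For the last, they conjecture that a sampler must explicitly balance estimating the ratio against using it. All three are cases of one question:

> *With $N$ proposals from a generator it does not know, how much reward can a sampler collect without ever violating its coverage constraint?*

We make the following contributions.

**I. One frontier for all constraints.** Let $V_K$ be the expected optimal reward when the generator is replaced by the empirical law of $K$ proposals. A one-batch sampler attains $V_K$ with exact coverage. Our main result is the converse: no sequential sampler with $N$ proposals robustly exceeds $V_{O(N\log N)}$ (Theorem 3.2). It holds at every generator, with no assumption on the constraint beyond convexity. The logarithm and the robustness requirement are both necessary (Theorem 3.4). When $V_K$ converges polynomially but more slowly than $K^{-1/2}$, no batched sampler has a better exponent (Theorem 3.3).

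**II. The price of difference-based coverage.** When the sampler must preserve the means of a class of tests, we identify the smallest tolerance that $N$ proposals can enforce (Theorem 3.5). For example, with bounded likelihood ratios, preserving the distribution function of a statistic to within $\rho$ takes $\widetilde\Theta(1/\rho)$ proposals. Estimating it takes order $1/\rho^2$.

**III. Imperfect verifiers.** The dependence on Youden's index found by Mukherjee et al. persists for unstructured errors. Errors that the tests can express cost only $O(\rho)$ (Theorem 3.6).

Appendix A discusses earlier work and credits the tools we use.

## 2 Formulation: Coverage as a Convex Relation

Fix a prompt. Responses lie in a Polish space $\mathcal Y$, the generator is a law $\mu$ on $\mathcal Y$, and the verifier is a measurable function $\hat r:\mathcal Y\to[0,1]$. We write $\mu(h)=\int h\,d\mu$. The empirical law of $K$ independent proposals is $\hat\mu_K$. The letters $c,C$ denote positive absolute constants that may change from line to line.

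**Coverage.** A *coverage rule* is given by countably many pairs of bounded measurable functions $\phi_j\le\psi_j$. It permits the policies
$$\Pi(\mu)=\{\nu:\ \nu(\phi_j)\le\mu(\psi_j)\ \text{ for all } j\}.$$
In particular, $\mu\in\Pi(\mu)$. Examples include the following, and their intersections:

- $f$-divergence balls, through their variational formula, including $\chi^2$ and KL balls;
- the ratio cap $\nu\le\beta\mu$;
- integral probability metric balls, through the pairs $(\pm h,\ \pm h+\rho)$;
- Wasserstein balls, through Kantorovich duality.

By Hahn–Banach separation, every weakly closed convex set of pairs $(\mu,\nu)$ containing the diagonal is a coverage rule. The *optimal reward* is
$$V(\mu)=\sup\{\nu(\hat r):\ \nu\in\Pi(\mu),\ \nu\ll\mu\}.$$

**Samplers.** A sampler $\mathfrak A$ sees independent proposals from $\mu$, may randomize, stops at an almost surely finite time $\tau$, and returns one of its proposals. It is *batched* if $\tau$ is deterministic. It is *valid* if its output law lies in $\Pi(\mu)$ for every $\mu$.

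Write $R_{\mathfrak A}(\mu)$ for its expected verifier score and $\mathrm{Gap}_{\mathfrak A}(\mu)=V(\mu)-R_{\mathfrak A}(\mu)$. For an accurate verifier, the gap is the sub-optimality of Mukherjee et al. Section 3.3 treats inaccurate verifiers.

**The frontier.** Define
$$V_K(\mu)=\mathbb E\,V(\hat\mu_K),\qquad \Delta_K(\mu)=V(\mu)-V_K(\mu),$$
and let $\mathcal N_\theta(\mu)=\{\mu':\mu'\ge(1-\theta)\mu\}$ be the set of $\theta$-contaminations of $\mu$.

**Lemma 2.1 (Averaging).**

1. *If random laws satisfy $\nu'\in\Pi(\mu')$ almost surely, then $\mathbb E\nu'\in\Pi(\mathbb E\mu')$.*
2. *$V$ is concave, and $V(\mu')\ge V(\mu)-\theta$ for $\mu'\in\mathcal N_\theta(\mu)$.*
3. *If a random probability vector $W$ is independent of the proposals $Y_1,\dots,Y_K$, then $\mathbb E\,V(\sum_iW_i\delta_{Y_i})\le V_K(\mu)$.*

## 3 Algorithms & Analyses: One Batch against All Samplers

### 3.1 Batch-optimal Resampling

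**Batch-optimal resampling (BOR, Algorithm 1).** BOR draws $K$ proposals, finds the best policy in $\Pi(\hat\mu_K)$ supported on them, and samples from it. With no coverage constraint, it is Best-of-$K$.

**Theorem 3.1 (Validity of BOR).** *For every $K$, BOR is valid and has reward $V_K(\mu)$. This reward is nondecreasing in $K$.*

BOR enforces the constraint on every batch, although validity requires it only on average. A competitor could violate it on individual batches, stop adaptively, or be designed for a particular $\mu$. The main theorem bounds what all of this can gain.

**Theorem 3.2 (Instance Optimality of BOR).** *There is an absolute constant $C$ such that the following holds for every coverage rule, verifier, generator $\mu$ and valid sampler $\mathfrak A$.*

1. *For $\theta\in(0,\frac12]$, integers $T\ge2$ and $K\ge CT\log T/\theta$,*
$$\inf_{\mu'\in\mathcal N_\theta(\mu)}\Big\{R_{\mathfrak A}(\mu')-\mathbb P_{\mu'}(\tau>T)\Big\}\ \le\ V_K(\mu)+\frac1{\theta T}.$$
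2. *Let $\varepsilon\in(0,\frac12]$, $N\ge1/\varepsilon$ and $K\ge CN\log N/\varepsilon^2$. Suppose $\mathbb E\tau\le N$ throughout $\mathcal N_\varepsilon(\mu)$. If $R_{\mathfrak A}\ge v$ there, then $V_K(\mu)\ge v-\varepsilon$. If $\mathrm{Gap}_{\mathfrak A}\le\delta$ there, then $\Delta_K(\mu)\le\delta+2\varepsilon$.*

The proof builds two random generators that $T$ proposals cannot tell apart. One is a slight contamination of $\mu$. The other is supported on $K$ draws from $\mu$. On the second, any valid sampler yields a feasible reweighting of those $K$ draws, and by concavity it cannot beat BOR.

The additive loss disappears when we compare convergence rates.

**Theorem 3.3 (Optimal Exponent).** *Suppose $c_1K^{-\alpha}\le\Delta_K(\mu)\le c_2K^{-\alpha}$ for all $K$, where $c_1>0$ and $0<\alpha<\frac12$. For each $\theta\in(0,\frac12]$ there is $c_3>0$ such that, for all large $N$, every valid sampler using at most $N$ proposals satisfies*
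$$\sup_{\mu'\in\mathcal N_\theta(\mu)}\mathrm{Gap}_{\mathfrak A}(\mu')\ \ge\ c_3\,(N\log N)^{-\alpha}.$$

**Theorem 3.4 (Sharpness).**

1. *If a valid sampler has $\mathbb E\tau\le N$ and reward $v$ at $\mu$ alone, then $V_K(\mu)\ge v-\varepsilon$ for $\varepsilon\in(0,\frac12]$ and $K\ge9N^2/\varepsilon^3$.*
2. *For every large $k$ there is an instance with difference-based coverage such that $V_K(\mu)\le0.9$ for all $K\le0.3k$, and yet:*
   - *a valid batched sampler with $O(k/\log k)$ proposals has reward at least $0.98$ throughout $\mathcal N_{0.01}(\mu)$;*
   - *a valid batched sampler with $O(\sqrt k)$ proposals has reward at least $0.98$ at $\mu$.*

**Interpreting the results.** BOR has no exploration phase, confidence bound or stopping rule. Thus, when performance is measured by sub-optimality at a fixed accuracy, the balance conjectured by Mukherjee et al. is worth at most a factor of order $\log N$ in proposals. Theorem 3.4 shows that it is sometimes worth exactly that. A sampler tuned to a single generator can save up to a square root, but a small contamination destroys this saving.

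Theorem 3.2 also reduces lower bounds against all samplers to evaluating one convex program on a random batch. We use this next.

### 3.2 Difference-based Coverage

Let $\mathcal F$ be a countable class of tests $h:\mathcal Y\to[-1,1]$, such as functions of a response's length, style or embedding. Put $\|\xi\|_{\mathcal F}=\sup_{h\in\mathcal F}|\xi(h)|$. For $\rho\in(0,1]$, $\beta\ge2$, $p\in[2,\infty]$ and $1/p+1/q=1$, consider
$$\Pi(\mu)=\Big\{\nu:\ \|\nu-\mu\|_{\mathcal F}\le\rho,\quad \|d\nu/d\mu\|_{L^p(\mu)}\le\beta^{1/q}\Big\}.\tag{1}$$
The second condition is the $\chi^2$ constraint of Mukherjee et al. when $p=2$, and the cap $\nu\le\beta\mu$ when $p=\infty$. A bound that is uniform over generators needs some such condition, since good responses could otherwise be arbitrarily rare. Under it, a set of $\mu$-mass $s$ receives mass at most
$$m(s)=1\wedge(\beta s)^{1/q}.$$

Let $\mathcal G$ be the absolutely convex hull of $\mathcal F\cup\{1\}$. Let $d(\gamma)$ be its *fat-shattering dimension*: the largest number of responses on which $\mathcal G$ realizes every sign pattern with margin $\gamma$. Define
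$$\rho_K=\sup_{0<\gamma\le1}\gamma\, m\Big(\frac{d(\gamma)}K\Big),\qquad I_K=\int_0^1m\Big(\frac{d(\gamma)\log^2(eK/\gamma)}K\Big)d\gamma .$$
Splitting the integral at $1/K$ gives $I_K\le C\rho_K\log^3K$ for $K\ge2$.

Call $(h(y))_{h\in\mathcal F}$ the *profile* of $y$. The lower bounds use either of two conditions.

- **Twins:** every response shares its profile with another response.
- **Convex profiles:** the set of profiles is convex, and $d(1/2)\ge2$.

**Theorem 3.5 (Price of Difference-based Coverage).** *Under (1), the following hold.*

1. *For every generator and verifier, $\Delta_K\le C(I_K/\rho)^{1/3}$.*
2. *With twins, some instance has $\Delta_K\ge\frac14$ whenever $K\le\beta\, d(4\rho)/8$.*
3. *With convex profiles, some instance has $\Delta_K\ge\frac1{16}$ whenever $\rho\le c\rho_K$.*
4. *Let $N\ge64$. Suppose there are twins and $N\log N\le c\beta\,d(4\rho)$, or the profiles are convex and $\rho\le c\rho_N/\log N$. Then, for some verifier, every valid sampler with $\sup_\mu\mathbb E\tau\le N$ has $\sup_\mu\mathrm{Gap}\ge\frac1{32}$.*

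**Interpreting the results.** For convex profiles, $\rho_N$ is the critical tolerance, up to logarithms. Above it BOR is nearly optimal, and below it every sampler has a constant gap. With twins, a generator-independent budget exists for every tolerance and accuracy if and only if $d(\gamma)$ is finite for all $\gamma>0$.

For $p=2$, the quantity $I_K$ has the form of Dudley's entropy integral. In general, the coverage function $m$ takes the place of the square root.

### 3.3 Imperfect Verifiers

Let $r^\star$ be the ground-truth reward and $\nu$ the output law of BOR under (1). Set $\mathrm{SubOpt}=\sup_{\nu'\in\Pi(\mu)}\nu'(r^\star)-\nu(r^\star)$.

**Theorem 3.6 (Sub-optimality of BOR).**

1. *Let $\hat r$ and $r^\star$ be binary, with means $s,s^\star\in(0,1)$ and Youden's index $J=\mathrm{TPR}-\mathrm{FPR}$. If $r^\star$ is independent of the profile given $\hat r$, then*
$$\nu(r^\star)=s^\star+\frac{s^\star(1-s^\star)}{s(1-s)}\,J\,\big(V_K(\mu)-s\big).$$
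2. *If $r^\star=\kappa\hat r+Ag+e$ with $\kappa,A\ge0$ and $g\in\mathcal G$, then*
$$\mathrm{SubOpt}\le\kappa\Delta_K+2A\rho+2\beta^{1/q}\|e\|_{L^q(\mu)}.$$

With no tests, $p=2$ and $K\to\infty$, part 1 recovers the policy-improvement term behind the three regimes of Mukherjee et al. Part 2 explains why a small $\rho$ is useful: it neutralizes any verifier bias in the span of the tests, without the sampler knowing that bias.

## 4 Analysis of Examples

**Number of proposals.** Table 1 evaluates Theorem 3.5 when the tests act on a feature of the response and each feature value is taken by at least two responses. The entries are worst-case budgets for a small constant gap, up to logarithmic factors. The lower bounds hold for all valid sequential samplers.

| Preserved to within $\rho$ | $d(\gamma)$ | Ratio cap | $\chi^2$ coverage |
|---|---|---|---|
| Distribution function of a real statistic | $1/\gamma$ | $\beta/\rho$ | between $\beta/\rho$ and $\beta/\rho^2$ |
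| Mean embedding in the Euclidean unit ball of $\mathbb R^D$ | $D\wedge\gamma^{-2}$ | $\beta\,(\sqrt D/\rho\wedge\rho^{-2})$ | $\beta/\rho^2$ |
| Law on $[0,1]^D$ in $W_1$, for fixed $D\ge2$ | $\gamma^{-D}$ | $\beta\rho^{-D}$ | $\beta\rho^{-D}$ |

*Table 1. The dimensions are the standard orders for bounded-variation, linear and Lipschitz functions. The middle row uses convex profiles and the other two use twins.*

**Transport coverage alone.** For a ball of radius $\rho$ in a transport cost $\ell$, linear programming duality gives
$$V(\hat\mu_K)=\inf_{\lambda\ge0}\Big\{\lambda\rho+\frac1K\sum_i\max_j\big[\hat r(Y_j)-\lambda\,\ell(Y_i,Y_j)\big]\Big\}.$$
So BOR picks a uniformly random draft and runs Best-of-$K$ with a penalty for moving away from it.

For a concrete instance, let half of $\mu$ be uniform on $[0,1]^D$, with the sup-norm cost and an independent fair verdict. Put the other half on a rejected response at cost 1 from all others, and take $\rho=\frac14$. Then $V=\frac34$.

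Except with exponentially small probability, BOR moves each rejected point of the cube to its nearest accepted neighbor and spends the remaining budget on the distant response. Its loss is the nearest-neighbor cost, so $\Delta_K\asymp K^{-1/D}$. For $D\ge3$, Theorem 3.3 shows that no batched sampler improves this exponent on a neighborhood of $\mu$.

## 5 Discussions and Future Works

For samplers that select among independent proposals, the curve $K\mapsto V_K(\mu)$ describes the trade-off between compute and reward under any convex coverage rule. It can be estimated from batches of proposals without knowing the generator's law.

Several questions remain. We have not optimized the exponent $\frac13$ or the logarithms in Theorem 3.5. We count proposals, and the time to solve the batch program depends on the rule. Finally, the converse does not cover samplers that read log-probabilities or regenerate from a chosen prefix.

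# Appendix

## A Literature Review

**Test-time sampling.** Block and Polyanskiy (2023) determine the worst-case cost of approximate rejection sampling when the ratio is available. Huang et al. (2025) estimate the normalizer of a $\chi^2$-regularized policy and prove optimal worst-case regret. Sriraman and Block (2026) reassess Best-of-$N$ under another ratio-based discrepancy. Jiang et al. (2026) post-process a black-box generator to match a specified attribute distribution. These works concern particular targets or discrepancies, whereas Theorem 3.2 covers every coverage rule at every instance.

**Solving the problem on a batch.** The quantity $\Delta_K$ is the minibatch bias of distributionally robust optimization, which Levy et al. (2020) bound for CVaR and $\chi^2$ sets. The averaging behind Theorem 3.1 is familiar from minibatch optimal transport (Fatras et al., 2020). The closest converse is due to Lee (2027), who shows that empirical matching is optimal for sample-only maximal coupling under a hard cap. That proof uses exact marginal identities and completeness of multinomial counts, which are unavailable for inequality constraints.

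**Tools.** Lemma C.1 adapts the Poisson moment-matching method of Valiant and Valiant (2011a) and Wu and Yang (2019). A similar dependence on the tolerance appears in Canonne et al. (2022). Niles-Weed and Rigollet (2022) embed such hard instances at random to bound Wasserstein estimation from below. Hao and Orlitsky (2020) show, for certain additive properties, that $N$ samples can match a plug-in estimate from $N\log N$.

Our step is to place the hidden atoms at draws from the given generator and apply concavity. This turns one hard instance into a converse for all instances and constraints. The proof of Theorem 3.5 uses offset symmetrization (Liang et al., 2015). That reweighting can beat the Monte Carlo rate is known from random cubature (Hayakawa et al., 2023).

## B Algorithm Pseudo-codes

**Algorithm 1: Batch-optimal Resampling (BOR)**

*Input:* generator, verifier $\hat r$, coverage rule $\Pi$, batch size $K$.

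1. Draw $Y_1,\dots,Y_K$ and score them.
2. Maximize $\sum_iw_i\hat r(Y_i)$ over probability vectors $w$ with $\sum_iw_i\delta_{Y_i}\in\Pi(\hat\mu_K)$. Break ties by least Euclidean norm.
3. Return $Y_i$ with probability $w_i$.

The feasible set is compact, convex and contains the uniform vector. It is defined by countably many measurable constraints, so the selection is measurable.

## C Auxiliary Lemmas

### C.1 Averaging (Proofs of Lemma 2.1 and Theorem 3.1)

Part 1 follows by taking expectations in $\nu'(\phi_j)\le\mu'(\psi_j)$. Finite mixtures also preserve absolute continuity, so $V$ is concave. Writing $\mu'=(1-\theta)\mu+\theta\xi$ and using $0\le V\le1$ gives part 2.

For part 3, a cyclic shift of $W$ does not change the law of $\sum_iW_i\delta_{Y_i}$. The average of the $K$ shifted measures is $\hat\mu_K$, so concavity gives the claim.

The output law of BOR is the mean of a random element of $\Pi(\hat\mu_K)$. Since $\mathbb E\hat\mu_K=\mu$, part 1 gives validity. Its reward is $V_K$ by definition. Monotonicity is part 3 with $W$ uniform on $K-1$ coordinates. ∎

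### C.2 Hiding a Finite Support

**Lemma C.1.** *Let $\theta\in(0,\frac12]$, $T\ge2$ and $K\ge CT\log T/\theta$. For every $\mu$ there are random laws $\mu^+,\mu^-$ such that:*

1. *$\mu^+\in\mathcal N_\theta(\mu)$ always;*
2. *$\mu^-=\sum_{i\le K}W_i\delta_{Y_i}$, where the $Y_i$ are i.i.d. from $\mu$ and independent of $W$;*
3. *$\mathrm{TV}\big(\mathbb E(\mu^+)^{\otimes T},\ \mathbb E(\mu^-)^{\otimes T}\big)\le1/(\theta T)$.*

*Proof.* Set $n=100T$, $L=\lceil2\log_2n\rceil$ and $a=\theta/128$.

**Step 1: matching moments.** On the nodes $\mathcal X=\{0,a,2\}\cup\{j^2:1\le j\le L\}$, define
$$\omega(x)=\frac{\prod_{x'\ne0}(0-x')}{\prod_{x'\ne x}(x-x')}.$$
These are rescaled divided-difference weights, so $\sum_x\omega(x)x^i=0$ for $0\le i\le L$. We have $\omega(0)=1$. Signs alternate along the ordered nodes, so $\omega(a)<0$.

Using $\prod_{0\le i\le L,\,i\ne j}|j^2-i^2|=\frac12(L-j)!(L+j)!$, we get
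$$|\omega(j^2)|=\frac a{j^2-a}\cdot\frac2{|j^2-2|}\cdot\frac{2\,(L!)^2}{(L-j)!(L+j)!}\le\frac{16a}{j^4}.$$
Using $\prod_{j\ge3}(1-4/j^2)=\frac16$, we get
$$|\omega(2)|=\frac a{2-a}\prod_{j=2}^L(1-2/j^2)^{-1}\le8a.$$
Hence $\sum_{x\ge1}|\omega(x)|\le26a$ and $\sum_{x\ge1}x|\omega(x)|\le43a$.

Normalize the positive and negative parts of $\omega$, which have equal mass at least 1, to probability vectors $\pi^+,\pi^-$. Put $\lambda_x=x/(16L)\le L/16$. The first $L$ moments of $\lambda$ agree under $\pi^+$ and $\pi^-$. Moreover,
$$\pi^+(0)\ge1-\frac\theta4,\qquad\pi^-(0)=0,\qquad\sum_x\pi^\pm(x)\lambda_x\le\frac\theta{16},\tag{2}$$
and
$$\pi^+(a)=0,\qquad\pi^+(x)\le\frac\theta{4x^2}\quad\text{for }x\ge1.\tag{3}$$

**Step 2: two random measures.** Fix a sign. For each node $x>0$, independently draw $n_x\sim\mathrm{Poisson}(n\pi^\pm(x)/\lambda_x)$, and draw locations $Y_{x,i}$ i.i.d. from $\mu$. Set
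$$\Xi^\pm=n\pi^\pm(0)\,\mu+\sum_{x>0}\lambda_x\sum_{i\le n_x}\delta_{Y_{x,i}}.$$

Given $\Xi^\pm$, draw a Poisson process with this intensity. Each added atom produces a cluster of $\mathrm{Poisson}(\lambda_x)$ copies of its location, and the first term produces clusters of size one. By Poisson marking, the numbers of clusters of size $k+1$, for $k\ge0$, are independent Poisson variables with means
$$b_k^\pm=\frac n{(k+1)!}\sum_x\pi^\pm(x)e^{-\lambda_x}\lambda_x^k\qquad(0^0=1).$$
Given these numbers, the cluster locations are i.i.d. from $\mu$ for both signs.

Expand $e^{-\lambda_x}$ and cancel the moments of order at most $L$. The total variation distance between the two point processes is then at most
$$\sum_k|b_k^+-b_k^-|\le2n\sum_{k+l>L}\frac{(L/16)^{k+l}}{k!\,l!}=2n\sum_{i>L}\frac{(L/8)^i}{i!}\le2n\,2^{-L}\le\frac2n.$$

**Step 3: normalization.** By (2) and Chebyshev's inequality:

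- The number of points has mean $n$ and variance at most $2n$. For each sign, it is below $T$ with probability at most $8/n$.
- The added atoms of $\Xi^+$ have total mass with mean at most $\theta n/4$ and variance at most $\theta n/16$. This mass exceeds $\theta n/2$ with probability at most $1/(\theta n)$.
- The number of atoms of $\Xi^-$ is Poisson with mean at most $16Ln/a$, which is at most $K/2$ for large $C$. It exceeds $K$ with probability at most $1/n$.

Let $\mu^\pm$ be $\Xi^\pm$ normalized, with two exceptions. On the second event, set $\mu^+=\mu$. On the third event, or if $\Xi^-=0$, let $\mu^-$ be a point mass at a fresh draw from $\mu$. The exceptions depend only on the counts $n_x$, so properties 1 and 2 hold after padding $W$ with zeros.

Given its intensity and size, a Poisson process listed in random order is an i.i.d. sample from the normalized intensity. Also, $\Xi^-=0$ implies the first event. Keeping the first $T$ points therefore bounds the distance in property 3 by
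$$\frac2n+\frac{16}n+\frac1{\theta n}+\frac1n\le\frac1{\theta T}.\qquad∎$$

## D Instance Optimality (Proof of Theorem 3.2)

Let $G$ be the score of the returned response if $\tau\le T$, and $0$ otherwise. It lies in $[0,1]$ and depends only on the first $T$ proposals and the sampler's own randomness. Write $\mathbb E^\pm$ for expectation when the generator is drawn as $\mu^\pm$ from Lemma C.1. Then
$$\mathbb E\big[R_{\mathfrak A}(\mu^+)-\mathbb P_{\mu^+}(\tau>T)\big]\le\mathbb E^+G\le\mathbb E^-G+\frac1{\theta T}.$$
The sampler is valid at every realization of $\mu^-$ and returns a point in its support. Hence
$$\mathbb E^-G\le\mathbb E\,V(\mu^-)\le V_K(\mu),$$
by Lemma 2.1(3). Thus
$$\mathbb E\big[R_{\mathfrak A}(\mu^+)-\mathbb P_{\mu^+}(\tau>T)\big]\le V_K(\mu)+\frac1{\theta T}.\tag{4}$$
Since $\mu^+\in\mathcal N_\theta(\mu)$, part 1 follows.

For part 2, take $\theta=\varepsilon$ and $T=\lceil2N/\varepsilon\rceil\le3N^2$. Markov's inequality gives $\mathbb P(\tau>T)\le\varepsilon/2$, and $1/(\theta T)\le1/(2N)\le\varepsilon/2$. So $V_K(\mu)\ge v-\varepsilon$. If the gap is at most $\delta$, Lemma 2.1(2) lets us take $v=V(\mu)-\varepsilon-\delta$. ∎

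## E Optimal Exponent (Proof of Theorem 3.3)

Neighborhoods shrink with $\theta$, so we may take $\theta$ as small as we like. Use the construction of Lemma C.1 with $T=N$ and $K=\lceil CN\log N/\theta\rceil$.

Condition on the counts $n_x$. Unless $\mu^+=\mu$, it is a mixture of $\mu$ and of empirical laws of $n_x$ draws from $\mu$. These have weights at most $2\lambda_xn_x/n$, since $\Xi^+$ has mass at least $n/2$. Concavity of $V$, Jensen's inequality and (3) give
$$
\begin{aligned}
V(\mu)-\mathbb EV(\mu^+)&\le\frac{2c_2}n\sum_{x\ge1}\lambda_x\,\mathbb E\,n_x^{1-\alpha}
\le2c_2\sum_{x\ge1}\pi^+(x)^{1-\alpha}\Big(\frac{\lambda_x}n\Big)^\alpha\\
&\le Cc_2\,\theta^{1-\alpha}(N\log N)^{-\alpha}\sum_{x\in\mathcal X,\ x\ge1}x^{3\alpha-2}.
\end{aligned}
$$
The last sum is bounded independently of $L$, because $\sum_jj^{6\alpha-4}$ converges for $\alpha<\frac12$. Combining this with (4) and $\Delta_K\ge c_1K^{-\alpha}$,
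$$\sup_{\mathcal N_\theta(\mu)}\mathrm{Gap}_{\mathfrak A}\ge\big(c\,c_1\theta^\alpha-C_\alpha c_2\theta^{1-\alpha}\big)(N\log N)^{-\alpha}-\frac1{\theta N}.$$
Since $\alpha<1-\alpha$, the bracket is positive for small $\theta$. The last term is negligible for large $N$. ∎

## F Sharpness (Proof of Theorem 3.4)

**Part 1.** Repeat Appendix D with $\mu^+=\mu$, $\mu^-=\hat\mu_K$ and $T=\lceil2N/\varepsilon\rceil\le3N/\varepsilon$. The two samples can be coupled to agree unless an index of the batch repeats. This has probability at most $T^2/(2K)\le\varepsilon/2$.

**Part 2.** Let $\mu$ be uniform on $\{1,\dots,k\}\times\{0,1\}$. The first coordinate is a topic and the second is the verdict $\hat r$. Coverage requires the topic marginals to be within total variation $\frac14$.

The expected batch mass of topics that have an accepted proposal is at most $\frac12+\frac K{2k}$. Hence $V_K\le\frac34+\frac K{2k}\le0.9$ for $K\le0.3k$.

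Distance to the uniform law on $2k$ points can be estimated to any fixed accuracy and confidence from $O(k/\log k)$ samples (Valiant and Valiant, 2011b). This gives a test that passes with probability at least $0.99$ when $\mathrm{TV}(\mu',\mu)\le0.01$, and at most $0.01$ when $\mathrm{TV}(\mu',\mu)>0.02$. Run the test and draw ten fresh proposals. If it passes, return a best one, breaking ties by index. Otherwise return the first.

This sampler is valid:

- If $\mathrm{TV}(\mu',\mu)>0.02$, its output law is within $0.01$ of $\mu'$.
- Otherwise, the topic law of Best-of-10 is within $10\times0.02$ of uniform, and so within $0.22$ of the topic law of $\mu'$.

On $\mathcal N_{0.01}(\mu)$, its reward is at least $0.99(1-0.51^{10})>0.98$.

For the last claim, use a test that need only pass at $\mu$ itself and has the same rejection guarantee. Such a test takes $O(\sqrt k)$ samples (Paninski, 2008). ∎

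## G Difference-based Coverage (Proof of Theorem 3.5)

Write $b=\beta^{1/q}\ge\sqrt2$ and $\hat\mu=\hat\mu_K$.

We use the covering bound of Alon et al. (1997). On any $K$ points, a $[-1,1]$-valued class with fat-shattering dimension $d(\cdot)\ge1$ has a sup-norm $\gamma$-cover of log-cardinality at most $C\,d(c\gamma)\log^2(eK/\gamma)$. Their definition allows arbitrary thresholds. For the absolutely convex class $\mathcal G$ it agrees with ours, as one sees by halving the difference of the functions for opposite sign patterns.

### G.1 Upper Bound

Put $\varepsilon=(I_K/\rho)^{1/3}$. We may assume $\varepsilon\le\frac14$. Then $m(1/K)\le I_K\le\varepsilon^2$, so $\beta/K\le\varepsilon^2$.

Fix $\nu\in\Pi(\mu)$ with density $\eta$. For $x\in(0,1]$, let $B(x)=\beta x^{-1/p}$. The $L^p$ constraint gives
$$\mu\big(\eta\,\mathbf 1\{\eta>B(x)\}\big)\le x^{1/q}.\tag{5}$$

**Step 1: truncation.** Let $x_0=\beta/(\varepsilon^2K)$, $\bar\eta=\eta\wedge B(x_0)$ and $w=\bar\eta-1$. Then $\mu|w|\le2$, and by (5),
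$$e_0:=\mu(\eta-\bar\eta)\le I_K/\varepsilon^2.$$
Let $U=(\|\bar\eta\|_{L^p(\hat\mu)}/b-1)_+$. For $p=\infty$, we have $U=0$. For $p<\infty$, the variable $\hat\mu(\bar\eta^p)/b^p$ has mean at most 1 and variance at most $B(x_0)^p/(b^pK)=\varepsilon^2$. In both cases $\mathbb EU\le\varepsilon$.

**Step 2: an offset bound.** We claim that
$$Z:=\sup_{g\in\mathcal G}\big\{(\hat\mu-\mu)(wg)-\varepsilon\hat\mu|wg|\big\}\quad\text{satisfies}\quad\mathbb EZ\le CI_K/\varepsilon^2.\tag{6}$$
Let $G$ range over the functions $(wg)_+$ with $g\in\mathcal G$, and put
$$Z'=\sup_G\big\{|(\hat\mu-\mu)G|-\tfrac\varepsilon4(\hat\mu+\mu)G\big\}\ge0.$$
Since $\mu G\le\hat\mu G+|(\hat\mu-\mu)G|$, we have $|(\hat\mu-\mu)G|\le2Z'+\varepsilon\hat\mu G$. Applying this to $g$ and $-g$ gives $Z\le4Z'$. Symmetrization with independent uniform signs $\sigma_i$ gives
$$\mathbb EZ'\le\frac2K\,\mathbb E\sup_G\Big\{\Big|\sum_i\sigma_iG(Y_i)\Big|-\frac\varepsilon4\sum_iG(Y_i)\Big\}.\tag{7}$$

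Fix the sample, and write $w_i=w(Y_i)$ and $g_i=\operatorname{sgn}(w_i)g(Y_i)$. For $t\in(0,1]$, cover the vectors $(g_i)$ at the largest dyadic scale not exceeding $\varepsilon t/16$. Threshold the covering vectors at $t+\varepsilon t/16$. This produces a family $\mathcal A_t$ of index sets with
$$\log(2|\mathcal A_t|)\le H_t:=C\,d(c\varepsilon t)\log^2\frac{eK}{c\varepsilon t}.$$
Each $g$ has a set $A_t\in\mathcal A_t$ with
$$\{i:g_i>(1+\varepsilon/8)t\}\subseteq A_t\subseteq\{i:g_i>t\}.$$
Consequently $|w_i|\int_0^1\mathbf 1\{i\in A_t\}\,dt$ lies between $(1-\varepsilon/8)G(Y_i)$ and $G(Y_i)$. So the supremum in (7) is at most $\int_0^1M_t\,dt$, where
$$M_t=\max_{A\in\mathcal A_t}\Big\{\Big|\sum_{i\in A}\sigma_i|w_i|\Big|-\frac\varepsilon8\sum_{i\in A}|w_i|\Big\}.$$

If $|w_i|\le B$ and $\lambda=\varepsilon/(4B)$, then $\mathbb E_\sigma e^{\lambda|w_i|(\pm\sigma_i-\varepsilon/8)}\le1$. By the exponential maximal inequality, such indices contribute at most $4BH_t/\varepsilon$ to $\mathbb EM_t$.

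Put $x=\beta H_t/(\varepsilon K)$. If $x\le1$, take $B=B(x)$, which makes this contribution $4Kx^{1/q}$. The remaining indices contribute at most $Kx^{1/q}$ by (5). If $x>1$, use $\mathbb EM_t\le K\mu|w|\le2K$. In either case,
$$\mathbb EM_t\le5K\,m\Big(\frac{H_t}{\varepsilon K}\Big)\le\frac{5K}\varepsilon\,m\Big(\frac{H_t}K\Big).$$
Integrating and substituting $\gamma=c\varepsilon t$ proves (6).

**Step 3: reweighting.** By the minimax theorem,
$$\min_{u\in[-\varepsilon,\varepsilon]^K}\ \sup_{g\in\mathcal G}\Big\{\frac1K\sum_i(1+u_i)w_ig(Y_i)-\mu(wg)\Big\}=Z.$$
For a minimizer, put $t_i=(1+u_i)/(1+\varepsilon)\in[1-2\varepsilon,1]$ and $\zeta=\frac1K\sum_it_iw_i\delta_{Y_i}$. Since $\mathcal G$ is symmetric and contains 1,
$$\|\zeta\|_{\mathcal F}\le\rho+e_0+Z,\qquad|\zeta(1)|\le e_0+Z.$$
The measure $\hat\mu+\zeta$ is nonnegative, and its weights relative to the uniform ones are $1+t_iw_i\le\bar\eta(Y_i)+2\varepsilon$.

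Let $E=U+\varepsilon+(e_0+Z)/\rho$, and suppose first that $E$ is below a small absolute constant. Normalizing $\hat\mu+\zeta$ gives a law within $\rho(1+CE)$ of $\hat\mu$, whose density has $L^p$ norm at most $b(1+CE)$. The law $\hat\mu$ itself has distance $0$ and density norm $1\le b/\sqrt2$. Mixing in a fraction $C'E$ of $\hat\mu$ therefore restores both constraints, and
$$V(\hat\mu)\ge(\hat\mu+\zeta)(\hat r)-CE.$$
For larger $E$ this holds too, after enlarging $C$, because $(\hat\mu+\zeta)(\hat r)\le1+E$.

Finally, $(\hat\mu+\zeta)(\hat r)\ge\hat\mu(\bar\eta\hat r)-2\varepsilon\hat\mu|w|$. Taking expectations,
$$V_K(\mu)\ge\nu(\hat r)-C\varepsilon-\frac{CI_K}{\rho\varepsilon^2}\ge\nu(\hat r)-C\varepsilon.$$
The supremum over $\nu$ gives part 1.

### G.2 Lower Bounds

If points $y_i$ are shattered with margin $\gamma$, then for all coefficients with $\sum_ix_i=0$,
$$\Big\|\sum_ix_i\delta_{y_i}\Big\|_{\mathcal F}\ge\gamma\sum_i|x_i|.\tag{8}$$

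**Part 2.** Take $k\ge8K/\beta$ points shattered with margin $4\rho$. Give each mass $1/(\beta k)$ and let the verifier accept it. Give a twin of each mass $(1-1/\beta)/k$ and let the verifier reject it. The uniform law on the accepted points satisfies (1), so $V=1$.

By (8), a feasible policy on a batch changes the distribution over twin pairs by at most $\frac18$ in total variation. The expected batch mass of pairs whose accepted member appears is at most $1/\beta+K/(\beta k)\le\frac58$. Hence $V_K\le\frac34$.

**Part 3.** Since $d(1/2)\ge2$, we can choose $\gamma$ with $d(\gamma)\ge2$ and $\gamma\,m(d(\gamma)/K)\ge\rho_K/4$. Take points $y_0,\dots,y_k$ shattered with margin $\gamma$, where $k=(d(\gamma)-1)\wedge K$. Put
$$s=\tfrac1{64}\big(k/K\wedge1/\beta\big),\qquad t=(\beta s)^{1/q}\ge\tfrac1{128}\,m(d(\gamma)/K).$$
By convexity, some response $u$ has the mean profile of
$$\xi=(1-t)\delta_{y_0}+\frac tk\sum_{i\ge1}\delta_{y_i}.$$
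It differs from every $y_i$ by (8). Let the verifier reject only $u$. Let $\mu$ put mass $\frac18$ on $u$, mass $\frac78-s$ on $y_0$, and mass $s/k$ on each other $y_i$.

Replacing $\frac18\delta_u$ by $\frac18\xi$ preserves every test mean. The resulting density has $L^p$ norm at most
$$\frac76+\frac t8\,s^{-1/q}=\frac76+\frac b8\le b.$$
So $V=1$.

By Markov's inequality, a batch misses at least half of $y_1,\dots,y_k$ with probability at least $\frac{31}{32}$. On this event, suppose a feasible policy removes mass $x\ge0$ from $u$. In its difference from $\hat\mu$, replace $\delta_u$ by $\xi$. Every missing point then has coefficient $-xt/k$, so (8) gives $\gamma xt/2\le\rho$. Therefore, for $\rho\le c\rho_K$,
$$V_K\le\frac78+\frac1{32}+\frac{2\rho}{\gamma t}\le\frac{15}{16}.$$

**Part 4.** Apply Theorem 3.2(2) with $\varepsilon=\frac1{64}$, so that $K=O(N\log N)$. Since $\rho_K\ge\rho_NN/K$, either hypothesis gives an instance with $\Delta_K\ge\frac1{16}$. Hence the sampler's worst-case gap is at least $\frac1{16}-2\varepsilon=\frac1{32}$. ∎

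## H Imperfect Verifiers (Proof of Theorem 3.6)

**Part 1.** The least-norm solution gives repeated responses equal weights. Under (1), the ratio constraint can therefore be imposed directly on the numbers $Kw_i$. So the weights depend only on the profiles and verdicts in the batch.

Given these, the returned response is correct with probability $\mathbb E[r^\star\mid\hat r]$. For binary $\hat r$,
$$\mathbb E[r^\star\mid\hat r]=s^\star+\frac{\operatorname{Cov}(r^\star,\hat r)}{s(1-s)}(\hat r-s),\qquad\operatorname{Cov}(r^\star,\hat r)=s^\star(1-s^\star)J.$$
Averaging, and using $\nu(\hat r)=V_K(\mu)$, proves the claim.

**Part 2.** Let $\nu'\in\Pi(\mu)$. Then $(\nu'-\nu)(\hat r)\le\Delta_K$. Both laws satisfy (1), so $(\nu'-\nu)(g)\le2\rho$. Hölder's inequality gives $(\nu'-\nu)(e)\le2\beta^{1/q}\|e\|_{L^q(\mu)}$. Combining the three bounds completes the proof. ∎
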